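# Bayes-assisted Confidence Regions in Exponential Families: Exact Conditions for Boundedness and Reversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Frequentist, Assisted by Bayes (FAB) confidence region keeps its coverage under any prior, but it can be very large when the data contradict that prior. For a scalar Gaussian mean, Cortinovis and Caron gave a sufficient tail condition for the region to stay bounded and to have a limit. We give necessary and sufficient conditions that apply in every dimension and beyond the Gaussian model. Our setting includes all regular log-concave exponential families, the gamma and Wishart families, and regression with unknown variance. The region has uniformly bounded Jeffreys volume if and only if the posterior mean of the natural parameter stays at bounded Fisher–Rao distance from the maximum likelihood estimator. In dimension two or more, it reverts to the likelihood-ratio region if and only if this distance vanishes for extreme data. For Gaussian means we also determine all possible limits. With unknown variance, power-law priors give bounded joint regions only below a sharp exponent, and no proper prior gives reversion.

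## 1 Introduction

Prior information is often available about vectors of effects, rates and variances, and it is sometimes wrong. A confidence region that uses it should be small when the information is accurate and should remain informative when it is not.

The FAB construction (Pratt, 1961, 1963; Yu and Hoff, 2018) meets the first requirement. Among procedures $C_\alpha$ with coverage $1-\alpha$ at every parameter value, it minimizes
$$\int \mathbb E_\theta[\operatorname{vol}(C_\alpha(Y))]\,\pi(d\theta)$$
for a working prior $\pi$. Whether it meets the second depends on $\pi$. For a scalar Gaussian mean, particular remedies were found by Farchione and Kabaila (2008) and Hoff and Yu (2019). The most general result we know is Theorem 3.2 of Cortinovis and Caron (2024). For $Y\sim\mathcal N(\theta,1)$, it assumes that the marginal likelihood satisfies
$$f(y)\sim\gamma|y|^{-\delta}e^{-\kappa|y|}\qquad(y\to\pm\infty),\tag{1}$$
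together with a monotonicity condition. It concludes that the FAB confidence region (FAB-CR) has bounded length and that $C_\alpha(y)-y$ converges. The limit is the classical interval when $\kappa=0$.

That theorem does not say which priors fail. Its authors also leave open joint regions under non-product priors, and non-Gaussian likelihoods. We address all three questions.

1. **Boundedness in exponential families.** In a broad class of natural exponential families, the FAB-CR is uniformly bounded exactly when the prior has bounded influence on the posterior mean (Theorem 5.1).
2. **Reversion in exponential families.** Vanishing influence makes the FAB-CR revert to the likelihood-ratio region. In dimension $d\ge2$, reversion at a single confidence level forces vanishing influence (Theorem 5.2).
3. **Explicit criteria.** For Gaussian means we characterize boundedness through the prior and classify all limits (Theorems 3.2 and 3.3). This contains the theorem of Cortinovis and Caron. We also obtain exact criteria for scale mixtures, the Poisson model and regression with unknown variance.

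The notions of bounded and vanishing influence come from Bayesian robustness (Dawid, 1973; Pericchi and Sansó, 1995). Brown (1971) related bounded influence to bounded quadratic risk. We start from the observation of Cortinovis and Caron (2024) that, by convexity, the FAB-CR contains the posterior mean. Outside the Gaussian model we use the geometry of self-concordant functions (Nesterov and Nemirovskii, 1994; Nesterov and Todd, 2002) and its connection with exponential families (Bubeck and Eldan, 2015).

Section 2 sets up the framework. Sections 3 and 4 treat Gaussian likelihoods and shrinkage priors. Section 5 contains the two main theorems, Section 6 applies them to regression, and Section 7 concludes. Proofs are in the Supplementary Material, whose sections carry the prefix S.

## 2 The FAB framework

We work with a regular, minimal natural exponential family (NEF) on $\mathbb R^d$,
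$$P_\eta(dy)=e^{\eta\cdot y-\psi(\eta)}\mu(dy),\qquad \eta\in\Omega=\{\psi<\infty\}.$$
The set $\Omega$ is open and convex. The mean map $m=\nabla\psi$ is a diffeomorphism from $\Omega$ onto the interior $\mathcal M$ of the convex support (Brown, 1986). For $y\in\mathcal M$, the maximum likelihood estimator (MLE) is $\eta_y=m^{-1}(y)$.

A *prior* is a nonzero Radon measure $\pi$ on $\Omega$ for which the convex function
$$\lambda(y)=\log\int e^{\eta\cdot y-\psi(\eta)}\pi(d\eta)$$
is finite on $\mathcal M$. It need not be proper or have full support. The log-ratio of the marginal likelihood to the likelihood is $\lambda_\eta(y)=\lambda(y)-\eta\cdot y+\psi(\eta)$. For $\alpha\in(0,1)$, the acceptance regions and the FAB-CR are
$$A_\alpha(\eta)=\{y:\lambda_\eta(y)\le k_\alpha(\eta)\},\qquad C_\alpha(y)=\{\eta:y\in A_\alpha(\eta)\},$$
where $k_\alpha(\eta)$ is the least threshold with $P_\eta(A_\alpha(\eta))\ge1-\alpha$.

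If $Y$ has a Lebesgue density and $\lambda_\eta$ is not constant, the level sets of $\lambda_\eta$ are null by analyticity, so coverage is exact. Pratt's optimality argument treats each $\eta$ separately. The same region is therefore optimal whichever measure on $\Omega$ defines volume.

**Focal point.** The posterior mean $\widehat\eta(y)=\nabla\lambda(y)\in\Omega$ belongs to $C_\alpha(y)$ for every $\alpha$. Cortinovis and Caron (2024) call it the focal point.

**Notation.** We write $B(x,r)$ for the closed Euclidean ball and $\omega_d$ for the volume of $B(0,1)$. The vector $Z\sim\mathcal N(0,I_d)$ has density $\phi$, and $z_q$ is the $q$-quantile of $\mathcal N(0,1)$. Limits of sets are in Hausdorff distance. The relation $g\asymp h$ means that $g/h$ is bounded away from $0$ and $\infty$.

## 3 Gaussian likelihood with known covariance

After a linear change of variables, let $Y\sim\mathcal N(\theta,I_d)$, so that $\eta=\theta$. Put $f=\pi*\phi$ and $\ell=\log f$. The focal point is $\widehat\theta(y)=y+\nabla\ell(y)$, and convexity of $\lambda$ reads
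$$\nabla\ell(y)\cdot x\le\ell(y+x)-\ell(y)+|x|^2/2.\tag{2}$$
The prior has *bounded influence* if $\nabla\ell$ is bounded. For $\xi\in\mathbb R^d$, define $\rho_\alpha(\xi)$ by $\Pr(|Z+\xi|\le\rho_\alpha(\xi))=1-\alpha$. The classical region is $B(y,\rho_\alpha(0))$.

**Theorem 3.1.** *For every prior and every $y$,*
$$C_\alpha(y)\supseteq\big\{\widehat\theta(y)+su:\ |u|=1,\ 0<s<z_{1-\alpha}+u\cdot(y-\widehat\theta(y))\big\}.\tag{3}$$
*In particular, with $\zeta=\max(0,-z_{1-\alpha})$,*
$$\operatorname{vol}(C_\alpha(y))\ge\omega_d\big(\tfrac12|\widehat\theta(y)-y|-\zeta\big)_+^d.\tag{4}$$
*If $|\nabla\ell|\le\kappa$ everywhere, then $C_\alpha(y)\subseteq B(y,\rho_\alpha(0)+2\kappa)$ for every $y$.*

Up to its boundary, the set in (3) is the limaçon that Brown, Casella and Hwang (1995) obtained for a point prior, here placed at $\widehat\theta(y)$. Every FAB-CR contains it, so a focal point far from $y$ forces a large volume.

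**Theorem 3.2.** *For any $d$, $\alpha$ and prior, the following are equivalent.*

1. $\sup_y\operatorname{vol}(C_\alpha(y))<\infty$.
2. $\sup_\theta\mathbb E_\theta[\operatorname{vol}(C_\alpha(Y))]<\infty$.
3. *The sets $C_\alpha(y)-y$ lie in a common ball.*
4. *The prior has bounded influence.*
5. *There are $R,N>0$ such that $\pi(B(x,2R))\le N\pi(B(x,R))$ for all $x$.*

**Remark 3.1.** Tails that are merely heavier than Gaussian do not suffice. The density $\exp(-|\theta|^p)$ violates condition 5 for every $p>1$. Bounded influence always forces $f(y)\ge f(0)e^{-\kappa|y|}$ for some $\kappa$.

We next classify the limits. For a unit vector $u$, write $y\to u\infty$ when $|y|\to\infty$ and $y/|y|\to u$.

**Theorem 3.3.** *Let the prior have bounded influence. Fix $\alpha$ and $u$, and take all limits as $y\to u\infty$.*

*(a) If $C_\alpha(y)-y$ converges to a compact set, that set is $K_\xi=B(\xi,\rho_\alpha(\xi))$ for some $\xi\in\mathbb R^d$.*

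*(b) We have $\widehat\theta(y)-y\to\xi$ if and only if $f(y+x)/f(y)\to e^{\xi\cdot x}$ for every $x$.*

*(c) If $d\ge2$, then $C_\alpha(y)-y\to K_\xi$ if and only if the conditions in (b) hold.*

*(d) If $d=1$, then $C_\alpha(y)-y\to K_\xi$ if and only if $f(y+x)/f(y)\to e^{\xi x}$ for the single value $x=2\rho_\alpha(\xi)$.*

**Remark 3.2.** Under (1), $f(y+x)/f(y)\to e^{\mp\kappa x}$ as $y\to\pm\infty$. Taking $x=\pm1$ in (2) shows that the influence is bounded. Theorems 3.2 and 3.3, with $\xi=\mp\kappa$, then give all conclusions of Theorem 3.2 of Cortinovis and Caron (2024), without its monotonicity hypothesis.

**Example 3.1.** Dimension one is exceptional. Let $\pi$ have a positive, continuous, nonconstant density of period $2z$, where $z=z_{1-\alpha/2}$. Then $\lambda_\theta(\theta-z)=\lambda_\theta(\theta+z)$ for all $\theta$. The FAB-CR at this level is exactly the $z$-interval, while $\widehat\theta(y)-y$ is periodic and nonconstant.

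## 4 Shrinkage priors for joint FAB confidence regions

Consider a scale mixture $\pi=\int\mathcal N(0,tI_d)\,\nu(dt)$, where $\nu$ is any probability measure on $[0,\infty)$. Define
$$H(t)=\int_{(t,\infty)}(1+s)^{-d/2}\nu(ds),$$
with the convention $-\log0=\infty$.

**Proposition 4.1.** *For every $d$ and $\alpha$, the FAB-CR has uniformly bounded volume if and only if $-\log H(t)=O(t)$ as $t\to\infty$. Moreover, $C_\alpha(y)-y\to B(0,\rho_\alpha(0))$ as $|y|\to\infty$ if and only if $-\log H(t)=o(t)$.*

Reversion thus needs neither power-law tails nor regular variation.

**Example 4.1.** The horseshoe prior (Carvalho, Polson and Scott, 2010) has $\nu(dt)\propto t^{-1/2}(1+t)^{-1}dt$. With one scale shared by all coordinates, the joint region reverts to the classical ball.

With independent horseshoe priors on $d\ge2$ coordinates, the influence is still bounded, and so is the joint region. However, as $y_1\to\infty$ with the other coordinates fixed, the limit of $\widehat\theta(y)-y$ depends on those coordinates. By Theorem 3.3, this joint region does not revert.

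## 5 Natural exponential families

In a general NEF the precision of the data varies with $\eta$, so size should be measured in units of standard error. Let
$$\|v\|_\eta^2=v^\top\nabla^2\psi(\eta)v=\operatorname{var}_\eta(v\cdot Y).$$
The associated Riemannian distance $\varrho$ is the Fisher–Rao distance. The associated volume is the Jeffreys measure $J(d\eta)=\det(\nabla^2\psi(\eta))^{1/2}d\eta$. We define the *influence* of the prior as
$$I(y)=\varrho(\widehat\eta(y),\eta_y).$$
In Section 3 these are Euclidean distance, Lebesgue measure and $|\widehat\theta(y)-y|$.

Let $\psi^*$ be the convex conjugate of $\psi$. The log-likelihood-ratio statistic is
$$D(y,\eta)=\psi^*(y)-\eta\cdot y+\psi(\eta)\ge0.$$
Its exact critical value $r_\alpha(\eta)$ is the least $r$ with $P_\eta(D(Y,\eta)\le r)\ge1-\alpha$.

**Assumption 5.1.**

(a) Skewness is bounded: for some $a>0$ and all $\eta$ and $v$,
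$$\big|\mathbb E_\eta[(v\cdot(Y-m(\eta)))^3]\big|\le2a\|v\|_\eta^3.$$

(b) $Y\in\mathcal M$ almost surely, and $r_\alpha$ is continuous and bounded away from $0$ and $\infty$.

This assumption concerns only the likelihood. It holds in two large classes.

**Proposition 5.1.** *Suppose that $Y$ has a Lebesgue density. Assumption 5.1 holds for every $\alpha$ if the density is log-concave. It also holds for every $\alpha$ if the family is homogeneous, meaning that any two members are images of one another under an invertible affine map.*

The homogeneous families include gamma laws of any fixed shape and nonsingular Wishart laws. They also include the sufficient statistics of normal samples with unknown mean and covariance, when the sample size exceeds the dimension.

**Theorem 5.1.** *Under Assumption 5.1, the following are equivalent for any prior, with $y$ ranging over $\mathcal M$.*

1. $\sup_yJ(C_\alpha(y))<\infty$.
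2. *The Fisher–Rao diameter of $C_\alpha(y)$ is uniformly bounded.*
3. *There is $R<\infty$ such that $C_\alpha(y)\subseteq\{\eta:D(y,\eta)\le R\}$ for all $y$.*
4. $\sup_yI(y)<\infty$.

*Moreover, there are $c_1,c_2>0$, depending only on $a$, $d$ and $\alpha$, such that for every prior and every $y$,*
$$J(C_\alpha(y))\ge c_1I(y)-c_2.\tag{5}$$

Boundedness can therefore be checked from the posterior mean alone, without computing any FAB critical value.

Write $y\to\infty$ when $\varrho(\eta_y,\eta_0)\to\infty$ for a fixed $\eta_0$. By Lemma S4.1, this means that $y$ leaves every compact subset of $\mathcal M$. We say that $C_\alpha$ *reverts to the likelihood-ratio region* if, for each $\varepsilon>0$, the inclusions
$$\{\eta:D(y,\eta)\le r_\alpha(\eta)-\varepsilon\}\subseteq C_\alpha(y)\subseteq\{\eta:D(y,\eta)\le r_\alpha(\eta)+\varepsilon\}\tag{6}$$
hold eventually as $y\to\infty$.

**Theorem 5.2.** *Let Assumption 5.1 hold. If $I(y)\to0$ as $y\to\infty$, then $C_\alpha$ reverts to the likelihood-ratio region. Conversely, if $d\ge2$ and $C_\alpha$ reverts, then $I(y)\to0$ as $y\to\infty$.*

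Example 3.1 shows that the restriction $d\ge2$ cannot be removed.

The Poisson family has unbounded skewness near mean zero. The boundedness criterion nevertheless holds there too.

**Proposition 5.2.** *Let $Y\sim\mathrm{Poisson}(\theta)$, so that $J(d\theta)=\theta^{-1/2}d\theta$. Suppose that $\lambda$ is finite on a neighborhood of $[0,\infty)$, and put $\widehat\theta(y)=e^{\widehat\eta(y)}$. Then, over $y\in\{0,1,\dots\}$,*
$$\sup_yJ(C_\alpha(y))<\infty\iff\sup_y\big|\widehat\theta(y)^{1/2}-y^{1/2}\big|<\infty.$$

A proper conjugate gamma prior has $\widehat\theta(y)/y\to c<1$, so its regions are not uniformly bounded.

## 6 Application to linear regression with unknown variance

Let $\mathbf Y\sim\mathcal N(\mathbf X\beta,\sigma^2I_n)$, where $\mathbf X$ has full column rank $p$ with $1\le p<n$. We consider joint regions for $(\beta,\sigma)$.

Put $\theta=(\mathbf X^\top\mathbf X)^{1/2}\beta$. Let $U\sim\mathcal N(\theta,\sigma^2I_p)$ be its least squares estimator, and let $S$ be the residual sum of squares. The statistic $(U,S+|U|^2)$ follows an NEF of dimension $p+1$, with $\eta=(\theta/\sigma^2,-1/(2\sigma^2))$. The maps $(U,S)\mapsto(tU+b,t^2S)$ are affine in this statistic, so the family is homogeneous.

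**Proposition 6.1.** *Fix $\alpha\in(0,1)$.*

*(a) Let $\theta/\sigma$ have prior $\pi_0$, independently of $\sigma$, and let $\sigma$ have prior $q(\sigma)\,d\sigma/\sigma$. Suppose that, for some $\delta,c\ge0$,*
$$(\pi_0*\phi)(x)\asymp(1+|x|)^{-\delta},\qquad q(\sigma)\asymp\min(\sigma,1/\sigma)^c.$$
*The joint FAB-CR has uniformly bounded Jeffreys volume if and only if $\delta+c<n$.*

*(b) No proper prior on $(\beta,\sigma)$ yields a joint FAB-CR that reverts to the likelihood-ratio region.*

For instance, the horseshoe with a shared scale has $\delta=p+1$, and a half-Cauchy prior on $\sigma$ has $c=1$. This combination gives bounded regions exactly when $n\ge p+3$. With known variance, by contrast, every power-law exponent in (1) gives both boundedness and reversion.

## 7 Discussion

Under Assumption 5.1, the distance from the focal point to the MLE decides whether the FAB-CR is bounded. For $d\ge2$ it also decides whether the region reverts. In the families of Proposition 5.1, it follows that boundedness, and reversion when $d\ge2$, do not depend on the confidence level.

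Exact confidence sets for a multivariate normal mean were studied by Brown, Casella and Hwang (1995) and Tseng and Brown (1997), with the aim of reducing volume. Robust Bayes-assisted procedures have recently been developed for prediction-powered inference (Cortinovis and Caron, 2025) and conformal prediction (Ashouritaklimi, Cortinovis and Caron, 2026). We know of no published characterization of the priors that make Pratt's region bounded.

Our results concern regions for the full parameter. They do not cover intervals that eliminate a nuisance parameter, such as the FAB $t$-intervals of Yu and Hoff (2018). We have also classified the non-classical limit shapes only in the Gaussian model.

# Supplementary Material

## S1 Basic properties of the acceptance regions

**Lemma S1.1.** *Let $y\in\mathcal M$ and $\eta\in\Omega$.*

*(a) If $\lambda_\eta\le c$ on a set of $P_\eta$-probability at least $1-\alpha$, then $k_\alpha(\eta)\le c$.*

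*(b) If $\eta\notin C_\alpha(y)$, then $A_\alpha(\eta)\subseteq\{x:(\widehat\eta(y)-\eta)\cdot(x-y)<0\}$.*

*(c) If $P_\eta\{(\widehat\eta(y)-\eta)\cdot(Y-y)<0\}<1-\alpha$, then $\eta\in C_\alpha(y)$.*

*Proof.* Part (a) is the minimality of $k_\alpha(\eta)$. For (b), if $x\in A_\alpha(\eta)$, convexity gives
$$(\widehat\eta(y)-\eta)\cdot(x-y)\le\lambda_\eta(x)-\lambda_\eta(y)<0.$$
Part (c) follows from (b) and $P_\eta(A_\alpha(\eta))\ge1-\alpha$. ∎

## S2 Proofs of Section 3

### S2.1 Proof of Theorem 3.1

Let $v=y-\widehat\theta(y)$ and $\theta=\widehat\theta(y)+su$, with $s>0$ and $|u|=1$. The probability in Lemma S1.1(c) equals $\Pr(Z_1<s-u\cdot v)$. This proves (3).

In terms of $w=su$, the condition in (3) is $w\cdot(w-v)<z_{1-\alpha}|w|$. If $|w-v/2|<|v|/2-\zeta$, then $|w|<|v|-\zeta$ and
$$w\cdot(w-v)=|w-v/2|^2-|v|^2/4<-\zeta(|v|-\zeta)\le z_{1-\alpha}|w|.$$
This proves (4).

For the last claim, put $\rho=\rho_\alpha(0)$. We have
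$$\lambda_\theta(\theta+x)-\lambda_\theta(\theta)=|x|^2/2+\ell(\theta+x)-\ell(\theta),$$
which is at most $\rho^2/2+\kappa\rho$ for $|x|\le\rho$. By Lemma S1.1(a), $\theta+x\in A_\alpha(\theta)$ implies $|x|^2/2-\kappa|x|\le\rho^2/2+\kappa\rho$. Hence $|x|\le\rho+2\kappa$. ∎

### S2.2 Proof of Theorem 3.2

Theorem 3.1 gives $4\Rightarrow3$, and $3\Rightarrow1\Rightarrow2$ is immediate.

$2\Rightarrow4$. By (4) and Jensen's inequality, $\mathbb E|\widehat\theta(\theta+Z)-\theta|$ is bounded in $\theta$. Since $\widehat\theta$ is the gradient of a convex function,
$$(\widehat\theta(\theta+Z)-\theta)\cdot Z\ge(\widehat\theta(\theta)-\theta)\cdot Z.$$
Therefore $\mathbb E|\widehat\theta(\theta+Z)-\theta|\ge|\widehat\theta(\theta)-\theta|\,\mathbb E(Z_1/|Z|)_+$, and the influence is bounded.

$4\Rightarrow5$. If $|\nabla\ell|\le\kappa$, then
$$\mathbb E[e^{x\cdot(\theta-y)}\mid y]=e^{|x|^2/2}\frac{f(y+x)}{f(y)}\le e^{|x|^2/2+\kappa|x|}.\tag{S1}$$
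So there is $R$ such that, for every $y$, the posterior mass of $B(y,R)$ is at least $1/2$. It follows that
$$\phi(0)e^{-2R^2}\pi(B(y,2R))\le f(y)\le2\phi(0)\pi(B(y,R)).$$

$5\Rightarrow4$. Put $b(x)=\pi(B(x,R))$ and take $N\ge1$. Then $b(x')\le Nb(x)$ when $|x-x'|\le R$, and hence $b(x')\le N^{1+|x-x'|/R}b(x)$ in general. In particular $b>0$ everywhere. Choose a lattice $\Gamma$ such that the balls $B(j,R)$, $j\in\Gamma$, cover $\mathbb R^d$. Then
$$\int|\theta-y|\phi(\theta-y)\pi(d\theta)\le b(y)\sum_{j\in\Gamma}N^{1+|j|/R}\sup_{x\in B(j,R)}|x|\phi(x).$$
The sum is finite, and $f(y)\ge\phi(0)e^{-R^2/2}b(y)$. Dividing bounds $|\widehat\theta(y)-y|$. ∎

### S2.3 Proof of Theorem 3.3

**Limit priors.** Let $|\nabla\ell|\le\kappa$ and $y_n\to u\infty$. Put $\ell_n(x)=\ell(y_n+x)-\ell(y_n)$. By (S1), along a subsequence the posterior laws of $\theta-y_n$ converge weakly to a law $Q$, and their moment generating functions converge too.

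Thus $\ell_n\to\ell_*$ pointwise, where $\ell_*$ is the log-marginal of the prior $Q(d\theta)/\phi(\theta)$. We call this a limit prior, and write $A_*(\theta)$ for its acceptance regions. The functions $\ell_n+|\cdot|^2/2$ are convex, so both $\ell_n$ and $\nabla\ell_n$ converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7).

Put $T_n(\theta,z)=\ell_n(\theta+z)+|z|^2/2$, and define $T_*$ likewise. The function $T_*(\theta,\cdot)$ is convex, analytic and coercive, so its level sets are null. Let $q_n(\theta)$ and $q_*(\theta)$ be the $(1-\alpha)$-quantiles of $T_n(\theta,Z)$ and $T_*(\theta,Z)$. Then $q_*(\theta)>\min T_*(\theta,\cdot)$. Consequently $A_*(\theta)-\theta$ is a convex body with boundary $\{T_*(\theta,\cdot)=q_*(\theta)\}$.

The support of $T_*(\theta,Z)$ is an interval, so $\theta_n\to\theta$ implies $q_n(\theta_n)\to q_*(\theta)$. Also, $y_n+\theta\in C_\alpha(y_n+x)$ means $T_n(\theta,x-\theta)\le q_n(\theta)$. Two facts follow.

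- If $x\in\operatorname{int}A_*(\theta)$, then $y_n+\theta\in C_\alpha(y_n+x)$ for large $n$.
- If $\theta_n\to\theta$ and $y_n+\theta_n\in C_\alpha(y_n+x)$ infinitely often, then $x\in A_*(\theta)$.

**A convergence criterion.** We claim that, for compact $K$,
$$C_\alpha(y)-y\to K\iff A_*(\theta)=\theta-K\ \text{ for all }\theta\text{ and all limit priors}.\tag{S2}$$
Suppose that the left side holds. Since $y_n+x\to u\infty$ for each $x$, the two facts give $\operatorname{int}A_*(\theta)\subseteq\theta-K\subseteq A_*(\theta)$. Taking closures gives equality.

Conversely, suppose that the right side holds, and take $x=0$. Each interior point of the convex body $K$ eventually lies in $C_\alpha(y_n)-y_n$, and every cluster point of these sets lies in $K$. The sets are uniformly bounded by Theorem 3.1, so they converge to $K$. Every sequence $y_n\to u\infty$ has such a subsequence, which proves (S2).

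**Part (b).** Each of the two conditions is equivalent to $\ell_*(x)=\xi\cdot x$ for all $x$ and all limit priors. In that case, completing the square gives $A_*(\theta)=\theta-K_\xi$, so $C_\alpha(y)-y\to K_\xi$.

**Parts (a) and (c) for $d\ge2$.** Suppose that $C_\alpha(y)-y\to K$, and put $K'=-K$. For $z,z'\in\partial K'$, (S2) gives $T_*(\theta,z)=T_*(\theta,z')$ for all $\theta$. Differentiating in $\theta$ shows that $z-z'$ is a period of $\nabla\ell_*$.

Every sufficiently short vector $h\ne0$ is such a difference. Indeed, a point of $\partial K'$ minimizing $h\cdot z$ lies outside $K'+h$. Starting in $K'\cap(K'+h)$ and moving in direction $h$, we reach a point of $\partial K'$ inside $K'+h$. As $\partial K'$ is connected, it meets $\partial K'+h$.

So $\nabla\ell_*$ is a constant $\xi$, and $K=K_\xi$. The center of $K$ does not depend on the subsequence, and hence $\nabla\ell(y)\to\xi$.

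**Parts (a) and (d) for $d=1$.** By (S2), any limit is an interval $[\xi-\rho,\xi+\rho]$ of standard normal probability $1-\alpha$. Thus $\rho=\rho_\alpha(\xi)$.

By convexity and analyticity, $A_*(\theta)=\theta-K_\xi$ holds exactly when $T_*(\theta,-\xi+\rho)=T_*(\theta,-\xi-\rho)$. Requiring this for all $\theta$ means that $\ell_*(x+2\rho)-\ell_*(x)=2\rho\xi$ for all $x$. This holds for all limit priors exactly when $f(y+2\rho)/f(y)\to e^{2\rho\xi}$. ∎

## S3 Proof of Proposition 4.1

As a function of $|y|^2/2$, the marginal $f$ is a Laplace transform, hence decreasing and log-convex. Therefore
$$|\nabla\ell(y)|\le2(\ell(0)-\ell(y))/|y|.$$
Together with integration along rays, this shows that $\nabla\ell$ is bounded if and only if $-\ell(y)=O(|y|)$. Likewise $\nabla\ell\to0$ if and only if $-\ell(y)=o(|y|)$.

Splitting the mixture at $t$ gives
$$e^{-|y|^2/(2(1+t))}H(t)\le f(y)/\phi(0)\le e^{-|y|^2/(2(1+t))}+H(t).$$
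If $H(t)\ge e^{-c^2t/2}$ eventually, taking $t=|y|/c$ gives $f(y)/\phi(0)\ge e^{-c|y|}$ eventually. If the latter bound holds, taking $|y|=4c(1+t)$ gives $H(t)\ge\frac12e^{-4c^2(1+t)}$ eventually. So the $O$ and $o$ conditions on $-\ell$ are equivalent to those on $-\log H$.

The first claim now follows from Theorem 3.2. If $\nabla\ell\to0$, Theorem 3.3 and compactness of the unit sphere give the classical limit.

Conversely, the classical limit implies bounded influence, because $\widehat\theta$ is continuous and $\widehat\theta(y)\in C_\alpha(y)$. Theorem 3.3 then gives $\nabla\ell\to0$ if $d\ge2$, and $\ell(y+2\rho_\alpha(0))-\ell(y)\to0$ if $d=1$. In either case $\ell(y)=o(|y|)$. ∎

## S4 Proofs of Section 5

### S4.1 Geometry under bounded skewness

Assumption 5.1(a) says that $\psi$ is self-concordant. The estimates below are standard in that theory, and we prove them in the form we need. Write $\|\cdot\|_\eta^*$ for the dual norm, and put
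$$G(s)=se^{as},\qquad F(s)=(e^{-as}-1+as)/a^2.$$
Both are increasing bijections of $[0,\infty)$.

**Lemma S4.1.** *Let Assumption 5.1(a) hold.*

*(a) If $\varrho(\eta,\eta')\le s$, then $e^{-as}\|\cdot\|_\eta\le\|\cdot\|_{\eta'}\le e^{as}\|\cdot\|_\eta$, and*
$$\|\eta'-\eta\|_\eta\le G(s),\qquad\|m(\eta')-m(\eta)\|_\eta^*\le G(s).$$

*(b) Let $g$ be, up to an affine term, the restriction of $\psi$ or $\psi^*$ to a nondegenerate segment in $\Omega$ or $\mathcal M$. Put $h=\sqrt{g''}$. For $t'<t$, the Fisher length of the corresponding path in $\Omega$ is $s=\int_{t'}^th$. For $\tau\in[t',t]$,*
$$se^{-as}\le(t-t')h(\tau)\le G(s),\qquad g(t)-g(t')-g'(t')(t-t')\ge F(s).$$

*(c) We have $F(\varrho(\eta_y,\eta))\le D(y,\eta)\le G(\varrho(\eta_y,\eta))^2$. Every $\varrho$-bounded set is relatively compact in $\Omega$.*

*(d) If $\|v\|_\eta=b\le1/(2a)$, then $\eta+v\in\Omega$, $\varrho(\eta,\eta+v)\le2b$ and $D(m(\eta),\eta+v)\le2b^2$. If $\|y-m(\eta)\|_\eta^*=b\le1/(2a)$, then $y\in\mathcal M$, $\varrho(\eta,\eta_y)\le2b$ and $D(y,\eta)\le2b^2$.*

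*Proof.* (a) A symmetric trilinear form on a Euclidean space attains its norm on the diagonal (Nesterov and Nemirovskii, 1994, Appendix 1). Hence $|\nabla^3\psi(\eta)[u,v,v]|\le2a\|u\|_\eta\|v\|_\eta^2$. It follows that $\log\|v\|_\eta$ is $a$-Lipschitz in $\varrho$. This compares the norms, and also their duals. Along any path, $\|\frac d{dt}m(\eta(t))\|^*_{\eta(t)}=\|\dot\eta(t)\|_{\eta(t)}$. Integrating along almost shortest paths gives the other two bounds.

(b) We have $\nabla^2\psi^*(y)=\nabla^2\psi(\eta_y)^{-1}$. With $v=\nabla^2\psi^*(y)x$, we also have $\nabla^3\psi^*(y)[x,x,x]=-\nabla^3\psi(\eta_y)[v,v,v]$. So in both cases $h$ is the Fisher speed and $|h'|\le ah^2$. Thus $\log h$ is $a$-Lipschitz in arc length, which gives the first pair of inequalities. Writing $\tilde h$ for $h$ as a function of arc length,
$$g(t)-g(t')-g'(t')(t-t')=\iint_{0<s_1<s_2<s}\frac{\tilde h(s_1)}{\tilde h(s_2)}\,ds_1ds_2\ge\iint_{0<s_1<s_2<s}e^{-a(s_2-s_1)}ds_1ds_2=F(s).$$

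(c) For the lower bound, apply (b) to the segment from $\eta_y$ to $\eta$. For the upper bound, use (a) and $D(y,\eta)\le(\eta-\eta_y)\cdot(m(\eta)-y)$. On a $\varrho$-bounded set, both $|\eta|$ and $\psi(\eta)$ are therefore bounded. Since $\psi$ is lower semicontinuous on $\mathbb R^d$, the closure of the set lies in $\Omega$.

(d) Parametrize the segment by $[0,1]$, so that $h(0)=b$, and assume $b>0$. As $|(1/h)'|\le a$, we have $h\le2b$ for as long as the segment stays in $\Omega$, or in $\mathcal M$. By (c) it then stays in a compact subset, so it cannot exit. Integrating once and twice gives the bounds. ∎

### S4.2 Proof of Proposition 5.1

The boundary of the convex support is Lebesgue-null, so $Y\in\mathcal M$ and $0<D(Y,\eta)<\infty$ almost surely. Moreover,
$$D(y,\eta)=\sup_v\{v\cdot y-\log\mathbb E_\eta e^{v\cdot Y}\}$$
is the Cramér transform of $P_\eta$. The law of $D(Y,\eta)$ and the maximal skewness are affine invariants of $P_\eta$. In a homogeneous family they do not depend on $\eta$, which settles that case.

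In the log-concave case, every $P_\eta$ and all its linear marginals are log-concave. We use three known results.

- A centered real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). So we may take $a=1$.
- For a centered log-concave law on $\mathbb R^d$ with $d\ge2$, the $L^2$ norm of its Cramér transform is at most a universal constant times $d\log d$ (Giannopoulos and Tziotziou, 2025, Theorem 1.2). For $d=1$, apply this to a product of copies, since Cramér transforms add. Markov's inequality then bounds $r_\alpha$ above.
- A log-concave density on $\mathbb R$ with unit variance is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). By Lemma S4.1, $D(y,\eta)\le r$ implies $|v\cdot(y-m(\eta))|\le G(F^{-1}(r))$ when $\|v\|_\eta=1$. So $1-\alpha\le2G(F^{-1}(r_\alpha(\eta)))$, which bounds $r_\alpha$ below.

Finally, the law of $D(Y,\eta)$ under $P_\eta$ is weakly continuous in $\eta$. Its support is an interval, because the density is positive on the connected set $\mathcal M$. Its quantiles are therefore continuous in $\eta$. ∎

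### S4.3 Proof of Theorem 5.1

Lemma S4.1(c) gives $3\Rightarrow2$. By Lemma S4.1(a), a $\varrho$-ball of radius $s$ has Jeffreys measure at most $\omega_d(e^{as}G(s))^d$, so $2\Rightarrow1$. It remains to prove $4\Rightarrow3$ and (5), since (5) gives $1\Rightarrow4$.

#### S4.3.1 Bounded influence gives bounded regions

Suppose that $I\le K$, and fix $\eta$. Write $m=m(\eta)$ and $\Lambda(y)=\lambda_\eta(y)-\lambda_\eta(m)$, so that $\nabla\Lambda=\widehat\eta-\eta$.

We first bound the threshold. Let $s_0=F^{-1}(\sup r_\alpha)$. If $y\in\mathcal M$ and $D(y,\eta)\le r_\alpha(\eta)$, then $\varrho(\eta_y,\eta)\le s_0$. Convexity and Lemma S4.1(a) give
$$\Lambda(y)\le(\widehat\eta(y)-\eta)\cdot(y-m)\le G(K+s_0)G(s_0)=:\bar k.$$
By Lemma S1.1(a), $\Lambda\le\bar k$ on $A_\alpha(\eta)$.

We next show that $\Lambda$ grows at least linearly in Fisher length. For $y\in\mathcal M\setminus\{m\}$, put
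$$y_t=m+t(y-m),\qquad g(t)=D(y_t,\eta),\qquad h=\sqrt{g''},\qquad s(t)=\int_0^th.$$
Note that $g'\ge0$. Define $L$ by $F(L)=G(K)^2+1$. If $s(t)\ge L$, choose $t'$ with $s(t')=s(t)-L$, and let $b=\widehat\eta(y_t)$. Then
$$G(K)^2\ge D(y_t,b)-D(y_{t'},b)=g(t)-g(t')-(t-t')(b-\eta)\cdot(y-m).$$
Lemma S4.1(b) gives $g(t)-g(t')\ge F(L)$ and $(t-t')h(t)\le G(L)$. Hence
$$\frac d{dt}\Lambda(y_t)=(b-\eta)\cdot(y-m)\ge\frac1{t-t'}\ge\frac{h(t)}{G(L)}.$$

Suppose that $s(1)\ge L$, and let $s(t_0)=L$. By convexity,
$$\Lambda(y_{t_0})\ge(\widehat\eta(m)-\eta)\cdot(y_{t_0}-m)\ge-G(K)G(L).$$
Integrating from $t_0$ to $1$ gives $\Lambda(y)\ge-G(K)G(L)+(s(1)-L)/G(L)$.

Consequently, whether or not $s(1)\ge L$, the relation $\eta\in C_\alpha(y)$ implies
$$\varrho(\eta_y,\eta)\le s(1)\le L+G(L)\big(\bar k+G(K)G(L)\big).$$
This bound does not depend on $y$ or $\eta$. Lemma S4.1(c) turns it into condition 3.

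#### S4.3.2 Proof of the lower bound (5)

We place disjoint half-ellipsoids inside $C_\alpha(y)$, along the segment from the MLE to the focal point.

Put $\beta=1-\alpha$. Define $L$ by $F(L)=1+\log(4/\beta)$, and let $\delta=e^{-2aL}$. Choose $\varepsilon>0$ with
$$\varepsilon\le1/(2a),\qquad\varepsilon\le\beta/4,\qquad\varepsilon^2/\delta^2\le\beta/4,\qquad G(4\varepsilon)\le1.$$
These constants depend only on $a$ and $\alpha$.

Fix $y$ and let $b=\widehat\eta(y)$. We may assume that $b\ne\eta_y$. Put
$$\eta(t)=\eta_y+t(b-\eta_y),\qquad g(t)=D(y,\eta(t)),\qquad h=\sqrt{g''},\qquad s(t)=\int_0^th.$$
Then $g'\ge0$ and $s(1)\ge I(y)$.

**A point on the segment.** Take $t$ with $L\le s(t)\le s(1)-L$, and write $\eta=\eta(t)$. Choose $t'$ with $s(t')=s(t)-L$. Lemma S4.1(b), applied on each side of $t$, gives
$$(t-t')h(t)\le Le^{aL},\qquad(1-t)h(t)\ge Le^{-aL}.$$
So $q=(t-t')/(1-t)$ satisfies $q\delta\le1$. Also $\eta-q(b-\eta)=\eta(t')$. For $X=(b-\eta)\cdot(Y-y)$, Markov's inequality yields
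$$P_\eta(X\le\delta)\le e^{q\delta}\,\mathbb E_\eta e^{-qX}=e^{q\delta+g(t')-g(t)}\le e^{1-F(L)}=\beta/4.$$

**A half-ellipsoid around it.** Let
$$E_t=\{\eta+v:\ \|v\|_\eta\le\varepsilon,\ v\cdot(m(\eta)-y)\le0\}.$$
For $\eta'=\eta+v\in E_t$, we have $(b-\eta')\cdot(Y-y)\ge X-v\cdot(Y-m(\eta))$. Chebyshev's inequality gives
$$P_\eta\{(b-\eta')\cdot(Y-y)<0\}\le\beta/4+\varepsilon^2/\delta^2\le\beta/2.$$
By Lemma S4.1(d), $\eta'\in\Omega$ and $\mathrm{KL}(P_\eta\|P_{\eta'})=D(m(\eta),\eta')\le2\varepsilon^2$. Pinsker's inequality bounds the total variation distance by $\varepsilon\le\beta/4$. The same event thus has $P_{\eta'}$-probability at most $3\beta/4$. Lemma S1.1(c) now gives $E_t\subseteq C_\alpha(y)$.

The set $E_t$ lies within Fisher–Rao distance $2\varepsilon$ of $\eta$. By Lemma S4.1(a),
$$J(E_t)\ge c:=\tfrac12\omega_d\varepsilon^de^{-2ad\varepsilon}.$$

**Counting.** Use the points $t_j$ with $s(t_j)=jL$, for $1\le j\le s(1)/L-1$. For $i<j$, Lemma S4.1(b,c) gives
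$$G\big(\varrho(\eta(t_i),\eta(t_j))\big)^2\ge D\big(m(\eta(t_i)),\eta(t_j)\big)\ge F(L)>1\ge G(4\varepsilon)^2.$$
The centers are more than $4\varepsilon$ apart, so the sets $E_{t_j}$ are disjoint. Hence $J(C_\alpha(y))\ge c\,(I(y)/L-2)$. ∎

### S4.4 Proof of Theorem 5.2

Let $W=\lambda-\psi^*$ on $\mathcal M$. Then
$$\lambda_\eta(y)=D(y,\eta)+W(y),\qquad\|\nabla W(y)\|_{\eta_y}=\|\widehat\eta(y)-\eta_y\|_{\eta_y}\le G(I(y)).\tag{S3}$$
Along any path, $W$ therefore changes at rate at most $G(I)$ per unit of Fisher length.

**Sufficiency.** The function $I$ is continuous and tends to zero, so it is bounded. By Theorem 5.1 and Lemma S4.1(c), there is $s$ such that, for all $\eta$, the set
$$V(\eta)=\{y\in\mathcal M:\varrho(\eta_y,\eta)<s\}$$
contains both $A_\alpha(\eta)\cap\mathcal M$ and $\{y\in\mathcal M:D(y,\eta)\le r_\alpha(\eta)\}$.

Fix $\varepsilon>0$. If $\eta$ is far enough from $\eta_0$, (S3) gives $|W-W(m(\eta))|\le\varepsilon/2$ on $V(\eta)$. The minimality of each of the two thresholds then gives
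$$|k_\alpha(\eta)-W(m(\eta))-r_\alpha(\eta)|\le\varepsilon/2.$$
For such $\eta$ and all $y\in\mathcal M$, it follows that
$$D(y,\eta)\le r_\alpha(\eta)-\varepsilon\ \Longrightarrow\ y\in A_\alpha(\eta)\ \Longrightarrow\ D(y,\eta)\le r_\alpha(\eta)+\varepsilon.$$
Each premise forces $\varrho(\eta_y,\eta)<s$. So, as $y\to\infty$, only such distant $\eta$ are involved. This proves (6).

**Necessity for $d\ge2$.** Suppose that $C_\alpha$ reverts but that $I$ is bounded away from zero along a sequence $y\to\infty$. Write $u=\widehat\eta(y)-\eta_y$, $\Sigma=\nabla^2\psi(\eta_y)$ and $\|\cdot\|=\|\cdot\|_{\eta_y}$. By Lemma S4.1(d), $\|u\|\ge\gamma$ along the sequence for some $\gamma>0$. Decrease $\gamma$ so that $\gamma\le1/(2a)$ and $2\gamma^2\le\inf r_\alpha$. Put $t=\gamma^2/8$ and $\varepsilon=t/6$.

As $d\ge2$, there is a ray from $\eta_y$ that is $\Sigma$-orthogonal to $u$. Along its part in $\Omega$, the continuous function $D(y,\cdot)-r_\alpha$ starts negative and tends to infinity, by Lemma S4.1(c). We can therefore choose $\eta=\eta_y+v$ on this ray with
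$$D(y,\eta)=r_\alpha(\eta)+2\varepsilon.$$
Since $D(y,\eta)>2\gamma^2$, Lemma S4.1(d) gives $\|v\|\ge\gamma$. Far enough along the sequence, (6) gives $\eta\notin C_\alpha(y)$.

Now put
$$x=t\,\Sigma\Big(\frac u{\|u\|^2}+\frac v{\|v\|^2}\Big).$$
Then $u\cdot x=v\cdot x=t$, so $(\widehat\eta(y)-\eta)\cdot x=0$. By Lemma S1.1(b), $y+x\notin A_\alpha(\eta)$.

On the other hand, $(\|x\|^*)^2\le2t^2/\gamma^2=t/4\le\gamma^2$. Lemma S4.1(d) gives
$$y+x\in\mathcal M,\qquad\varrho(\eta_y,\eta_{y+x})\le2\gamma,\qquad D(y+x,\eta_y)\le t/2.$$
Therefore
$$D(y+x,\eta)=D(y,\eta)-v\cdot x+D(y+x,\eta_y)\le r_\alpha(\eta)+2\varepsilon-t/2=r_\alpha(\eta)-\varepsilon.$$
Since $y+x\to\infty$ as well, (6) eventually gives $y+x\in A_\alpha(\eta)$. This is a contradiction. ∎

### S4.5 Proof of Proposition 5.2

Write $\eta=\log\theta$. From $\log x\le x-1$,
$$D(y,\eta)=y\log(y/\theta)-y+\theta\ge(\sqrt y-\sqrt\theta)^2.$$

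Let $y\ge1$, and let $\eta$ lie strictly between $\eta_y$ and $\widehat\eta(y)$. The probability in Lemma S1.1(c) is at most $\mathbb E_\eta e^{(\eta_y-\eta)(Y-y)}=e^{-D(y,\eta)}$. So $C_\alpha(y)$ contains each such point with $(\sqrt y-\sqrt\theta)^2>-\log(1-\alpha)$. Hence
$$J(C_\alpha(y))\ge2\big|\widehat\theta(y)^{1/2}-y^{1/2}\big|-2\sqrt{-\log(1-\alpha)},$$
which proves necessity.

Conversely, since $\widehat\theta$ is nondecreasing, a bound on $|\widehat\theta(y)^{1/2}-y^{1/2}|$ over the integers gives a bound over all real $y\ge0$. The function $W(y)=\lambda(y)-y\log y+y$ is continuous on $[0,\infty)$, and
$$\frac{dW}{d\sqrt y}=2\sqrt y\,\log(\widehat\theta(y)/y).$$
This is bounded near infinity by hypothesis, and near zero because $0<\widehat\theta(0)<\infty$. Let $K$ bound its absolute value on $(0,\infty)$.

Chernoff's inequality gives $P_\eta(D(Y,\eta)>R)\le2e^{-R}=\alpha$ for $R=\log(2/\alpha)$. Since $\lambda_\eta=D(\cdot,\eta)+W$, Lemma S1.1(a) gives $k_\alpha(\eta)\le W(\theta)+R+K\sqrt R$. Thus, for $y\in A_\alpha(\eta)$ with $y\ge0$, the number $s=|\sqrt y-\sqrt\theta|$ satisfies $s^2-Ks\le R+K\sqrt R$. This bounds $s$, and hence $J(C_\alpha(y))$, uniformly. ∎

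## S5 Proof of Proposition 6.1

**Part (a).** Let $f_0=\pi_0*\phi$. The ratio $f_0(x+v)/f_0(x)$ is bounded for $|v|\le1$. By (2), $|\nabla\log f_0|\le\kappa$ for some $\kappa$.

With $\mathbb E$ denoting posterior expectation, the focal point corresponds to
$$\widehat\sigma^{-2}=\mathbb E[\sigma^{-2}],\qquad\widehat\theta=\widehat\sigma^2\,\mathbb E[\theta\sigma^{-2}].$$
Given $\sigma$, the posterior mean of $\theta$ is $U+\sigma\nabla\log f_0(U/\sigma)$. Hence $|\widehat\theta-U|\le\kappa\widehat\sigma^2\,\mathbb E[\sigma^{-1}]\le\kappa\widehat\sigma$.

Put $\tau=\sqrt S/\sigma$ and $x=\mathbb E[\tau^2]/n$. Then
$$D(y,\widehat\eta(y))=\frac n2(x-1-\log x)+\frac{|U-\widehat\theta|^2}{2\widehat\sigma^2}.$$
By Lemma S4.1(c) and Theorem 5.1, the regions are bounded exactly when $\mathbb E[\tau^2]\asymp1$ uniformly in the data.

Let $T=|U|/\sqrt S$ and $q_0(\sigma)=\min(\sigma,1/\sigma)^c$. Uniformly in the data, the posterior density of $\tau$ is within constant factors of $g/\int g$, where
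$$g(\tau)=\tau^{n-1}e^{-\tau^2/2}b(\tau),\qquad b(\tau)=\Big(\frac{1+T}{1+\tau T}\Big)^\delta\frac{q_0(\sqrt S/\tau)}{q_0(\sqrt S)}.$$
For all data,
$$\min(\tau,1/\tau)^{\delta+c}\le b(\tau)\le\max(\tau,1/\tau)^{\delta+c}.$$
If $\delta+c<n$, these bounds give $\int g\asymp1$ and $\int\tau^2g\asymp1$, as required.

If $\delta+c\ge n$, let $T\to\infty$ and $S\to0$. Then $b(\tau)\to\tau^{-\delta-c}$, so $\int g\to\infty$ by Fatou's lemma. For each $\varepsilon>0$, the integral $\int_\varepsilon^\infty\tau^2g$ stays bounded. So $\limsup\mathbb E[\tau^2]\le\varepsilon^2$ for every $\varepsilon$, and the regions are not uniformly bounded.

**Part (b).** Here $d=p+1\ge2$, so reversion implies $I\to0$ by Theorem 5.2.

The Fisher metric is $(|d\theta|^2+2n\,d\sigma^2)/\sigma^2$. The path from $(U,1)$ to $(U,S)$ with $U$ fixed therefore has length proportional to $|\log S|$. As $S\to0$, the data leave every compact subset of $\mathcal M$, uniformly in $|U|\le1$. Integrating (S3) along this path gives $W=o(|\log S|)$, uniformly in $|U|\le1$.

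The marginal density of $(U,S)$ equals $e^W$ times the maximized density of $(U,S)$. The latter is a constant multiple of $S^{-p/2-1}$. So the marginal density is $S^{-p/2-1+o(1)}$ as $S\to0$, uniformly in $|U|\le1$. It is not integrable, and the prior cannot be proper. ∎
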